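# Mode Selection in Hybrid Navigation among Planar Convex Obstacles: Rigidity of the Half-Plane Rule and the Value of a Compass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid controller of Sawant, Berkane, Polushin and Tayebi drives a planar robot straight at its target and steers it around any convex obstacle in the way. To prevent closed trajectories, it chooses between clockwise and counter-clockwise avoidance according to a fixed half-plane. We keep the rest of this controller and ask what can replace that rule. Among deterministic memoryless rules that use the position and the obstacle normal, essentially nothing can. Every convergent rule of this kind agrees with a half-plane rule, except in a strip and at nearly grazing encounters, and both exceptions vanish with the robot radius and the safety margins. With memory, the global reference direction can be dropped at a logarithmic cost. The half-plane rule needs at most $2b$ avoidance maneuvers among $b$ obstacles, while one fixed sequence of turns needs at most $4b\log_2 b+2$. This order is optimal for rules that observe only the distance to the target and a local scan, without global orientation, at the start of each maneuver. The lower bound allows randomization and unlimited memory.

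## I. Introduction

Continuous feedback laws for obstacle avoidance, such as those in [2], [3], provide at best almost global convergence. Global convergence can be sought by switching between motion towards the target and motion around an obstacle, as in the bug algorithms [4]. However, going around an obstacle may take the robot away from the target, and a succession of such detours may close up into a loop.

Several remedies are known. In [5], [6], the arrangement of the obstacles is restricted. In [7], [8], the robot stores the location where avoidance began, and it leaves the obstacle only after getting closer to the target. The method in [9] certifies progress by means of a signal intensity. In [10], the direction of avoidance is drawn at random, which gives convergence with probability one for a single maze-like obstacle.

The remedy proposed by Sawant, Berkane, Polushin and Tayebi [1] needs no stored location, no progress test and no randomness. A constant vector $s$ is fixed, and the robot turns clockwise when it meets an obstacle at a location $x$ with $s^\top x>0$, and counter-clockwise when $s^\top x<0$. This *half-plane rule* gives convergence among arbitrary separated convex obstacles. It is also the only part of the controller that refers to a global direction. This raises two questions that, to our knowledge, have not been considered. Is the half-plane rule one convenient choice among many? And how much is lost if the robot has no compass with which to evaluate it?

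We answer both questions for the planar controller of [1], changing only the choice of direction. The contributions are as follows:

1. *Rigidity:* Suppose that a deterministic rule depends only on the current position and obstacle normal, and converges in all environments with three obstacles. Then it is a half-plane rule, up to explicit margins (Theorem 2). No regularity of the rule is assumed.
2. *Linear cost with a compass:* Under the half-plane rule, each obstacle is avoided at most twice (Theorem 1). Convergence is due to [1], where no such count is given.
3. *Navigation without a compass:* A predetermined sequence of turns converges in every environment if and only if it contains arbitrarily long runs in both directions. An explicit sequence needs $O(b\log b)$ maneuvers among $b$ obstacles, with $b$ unknown (Theorem 3).
4. *Matching lower bounds:* Rules that use only rotation-invariant local measurements, taken at the start of each maneuver, need $\Omega(b\log b)$ maneuvers in the worst case. If deterministic, they also need $\log_2 b-O(1)$ bits of memory (Theorem 4).

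Some of our tools have known antecedents. Lemma 1 adapts the depth-order argument of Guibas and Yao [11] to polar coordinates. Our sequence of turns is modelled on the restart schedule of Luby, Sinclair and Zuckerman [12], and the harmonic sum in Theorem 4 is familiar from lower bounds for universal trees [13]. Adversarial constructions against memoryless rules appear in geometric routing [14], [15], where the agent moves on a graph.

Section II gives the notations and a preliminary lemma, and Section III formulates the problem. Section IV presents the two selection rules, and Section V states the results. Section VI describes the implementation and Section VII concludes. The proofs are in the Appendix.

## II. Notations and Preliminaries

### A. Notations

Let $e(\theta)=(\cos\theta,\sin\theta)$. The *ray $\theta$* is the half-line from the origin in the direction $e(\theta)$. The segment joining $p$ and $q$ is $[p,q]$, and $\mathcal B_r(p)$ is the closed ball of radius $r$ centered at $p$. The dilation of a set is $\mathcal D_r(\mathcal A)=\mathcal A+\mathcal B_r(0)$. The maps $\nu_1$ and $\nu_{-1}$ are the clockwise and counter-clockwise rotations by $\pi/2$. For $\mu\in\{-1,1\}$, the word consisting of $k$ copies of $\mu$ is written $\langle\mu\rangle^k$.

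### B. Projection maps

Let $\mathcal O$ be a compact convex set, let $x\notin\mathcal O$, and let $\Pi(x,\mathcal O)$ be the point of $\mathcal O$ nearest to $x$. The normal
$$n(x)=\frac{x-\Pi(x,\mathcal O)}{d(x,\mathcal O)}$$
is locally Lipschitz and is the gradient of the convex function $d(\cdot,\mathcal O)$. Hence
$$d(y,\mathcal O)\ge d(x,\mathcal O)+n(x)^\top(y-x)\quad\text{for all }y.\tag{1}$$

### C. Depth order

Let $\mathcal E_1,\dots,\mathcal E_b$ be pairwise disjoint compact convex sets that do not contain the origin. For each $i$, fix a closed interval $\Theta_i$, of length less than $\pi$, that represents the polar angles of $\mathcal E_i$. A *copy* of $\mathcal E_i$ is a pair $(i,l)$ with $l\in\mathbb Z$, and its interval is $\Theta_i+2\pi l$.

For $i\ne j$, write $(i,l)\succ(j,l')$ if the two intervals share an angle $\theta$ such that, on the ray $\theta$, the set $\mathcal E_i$ lies farther from the origin than $\mathcal E_j$. This relation is preserved when the same integer is added to $l$ and $l'$.

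**Lemma 1.** The relation $\succ$ has no cycles.

*Proof.* See Appendix A.

## III. Problem Formulation

We use the setting of [1]. The center of the robot obeys $\dot x=u$ in $\mathbb R^2$, and the target is the origin. Fix a gain $\gamma>0$, a safety distance $r_a>0$ that includes the robot radius, and margins $0<\epsilon<\epsilon_s<\epsilon_d$. Put
$$\delta=r_a+\epsilon_s,\qquad \rho=r_a+\epsilon_d .$$
An *environment* consists of nonempty compact convex obstacles $\mathcal O_1,\dots,\mathcal O_b$, with union $\mathcal O_{\mathcal W}$, that satisfy the following separation condition from [1].

**Assumption 1.** The sets $\mathcal E_i=\mathcal D_\rho(\mathcal O_i)$ are pairwise disjoint and do not contain the origin.

The unsafe sets are $\mathcal C_i=\mathcal D_{r_a}(\mathcal O_i)$. The robot starts outside these closed sets, in the *move-to-target* mode $m=0$, where $u=-\gamma x$. A *hit* on $\mathcal O_i$ occurs as soon as
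$$d(x,\mathcal O_i)\le\delta\quad\text{and}\quad[0,x]\cap\mathcal C_i\ne\emptyset .\tag{2}$$
At the hit point $h$, a *rule* selects $m=1$ (clockwise) or $m=-1$ (counter-clockwise). The robot then performs a *maneuver*:
$$u=-\gamma\eta x+\gamma(1-\eta)\|x\|\,\nu_m(n(x)).\tag{3}$$
Here $\eta$ is $(d(x,\mathcal O_i)-r_a-\epsilon)/(\epsilon_s-\epsilon)$, saturated to $[0,1]$. The maneuver ends at the first point where $x^\top n(x)=0$, called the *exit point*, and $m$ is reset to $0$. This is the closed-loop system of [1], with priority given to jumps and with the selection rule left open.

A rule is *convergent* in an environment if $x(t)\to0$ from every initial location as above. Stability of the origin does not depend on the rule, since $u=-\gamma x$ near it. We study two classes of rules.

- A *memoryless* rule is an arbitrary function $M(h,n)\in\{-1,1\}$ of the hit point and the unit normal there, defined for $n^\top h>0$.
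- A *compass-free* rule has a finite sensing radius $R_s>\rho$. At each hit it observes $\|h\|$ and the set $\mathcal O_{\mathcal W}\cap\mathcal B_{R_s}(h)$, rotated about the origin so that $h$ lies on the ray $0$. Its choice is a function of all observations so far and, possibly, of a random seed independent of the environment.

Our aim is to identify the convergent memoryless rules, and to determine how many maneuvers a compass-free rule needs.

## IV. Mode Selection Rules

### A. The half-plane rule

For a unit vector $s$, the rule of [1] is
$$m=\operatorname{sign}(s^\top h),\tag{4}$$
where either value may be chosen if $s^\top h=0$.

### B. A rule that uses no measurements

Let $W_0$ be the empty word, and define by concatenation
$$W_j=W_{j-1}\,\langle1\rangle^{2^j-1}\,\langle-1\rangle^{2^j-1}\,W_{j-1}.\tag{5}$$
Each word is a prefix of the next, so these words define an infinite sequence $W$. At its $\ell$-th hit, the robot selects the $\ell$-th entry of $W$. It therefore makes some number of clockwise maneuvers followed by equally many counter-clockwise ones, and the successive numbers are
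$$1,\,3,\,1,\,7,\,1,\,3,\,1,\,15,\,\dots$$

## V. Convergence Analysis and Lower Bounds

We begin with the properties of a single maneuver. These are essentially contained in [1], and we include a proof for completeness. Let $\theta(t)$ be a continuous polar angle of $x(t)$.

**Lemma 2.** In every environment and for every rule:

i) the robot never enters an unsafe set, and its velocity is continuous;

ii) a maneuver around $\mathcal O_i$ takes finite time and stays within distance $\delta$ of $\mathcal O_i$, while $m\theta$ is nonincreasing and drops by a total amount in $(0,\pi)$;

iii) the ray through the exit point $g$ misses $\mathcal C_i$, and $\|g\|\nu_m(n(g))=-g$;

iv) $x(t)\to0$ if and only if the number of maneuvers is finite.

*Proof.* See Appendix B.

During the $\ell$-th maneuver, $\theta(t)$ stays in the interval of one copy $V_\ell$ of the corresponding set $\mathcal E_i$. By iii), the next hit is on a different obstacle. It occurs on the exit ray, closer to the origin. Consequently,
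$$V_1\succ V_2\succ V_3\succ\cdots,\tag{6}$$
and by Lemma 1 no copy is repeated. The robot can thus return to an obstacle only by winding around the target.

### A. Memoryless rules

**Theorem 1.** In every environment, the rule (4) hits each obstacle at most twice. It therefore makes at most $2b$ maneuvers.

*Proof.* See Appendix C.

No rule can guarantee fewer than $b$ maneuvers. Indeed, consider horizontal segments centered on the positive vertical axis, which widen so rapidly towards the target that every ray meeting $\mathcal E_i$ also meets $\mathcal O_{i+1}$. A robot that starts above them on that axis hits them all.

The next theorem shows that the choice (4) is essentially forced.

**Theorem 2.** Let $M$ be a memoryless rule that is convergent in every environment with three obstacles. Then there is a unit vector $s$ such that
$$M(h,n)=\operatorname{sign}(s^\top h)\quad\text{whenever }|s^\top h|>3\rho\ \text{ and }\ n^\top h>3\rho .\tag{7}$$

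*Proof.* See Appendix D.

For example, three obstacles defeat the rule that turns to the side whose tangent points closer to the target.

The vector $s$ in (7) does not depend on $\rho$, since two different unit vectors would prescribe opposite values at some distant point. Letting $\rho\to0$ and using Theorem 1 gives an exact classification.

**Corollary 1.** A memoryless rule is convergent in all environments, for all choices of $r_a,\epsilon,\epsilon_s,\epsilon_d$, if and only if it satisfies (4) for some unit vector $s$.

### B. Compass-free rules

Consider the directed graph on $\{1,\dots,b\}$ that has an edge $i\to j$ whenever $(i,l)\succ(j,l')$ for some $l,l'$. We call its strongly connected components simply *components*. By (6), the obstacles that are hit form a walk in this graph, so the robot never returns to a component that it has left. Each component can be left by persisting in a suitable direction.

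**Lemma 3.** Every component $S$ has a direction $m_S\in\{-1,1\}$ with the following property. No trajectory has $|S|+1$ consecutive hits in $S$ of which the first $|S|$ select $m_S$.

*Proof.* See Appendix E.

Conversely, an environment can demand any prescribed succession of long runs while presenting the same observation at every hit.

**Lemma 4.** Let $k,L\ge1$ and $\mu_1,\dots,\mu_L\in\{-1,1\}$. For every sufficiently large $\lambda$, there are an environment with $3kL$ obstacles and an initial location such that, whatever directions $m_1,m_2,\dots$ are selected:

i) every hit point satisfies $\|h\|=\lambda+\delta$ and $\mathcal O_{\mathcal W}\cap\mathcal B_{R_s}(h)=\mathcal B_\lambda(0)\cap\mathcal B_{R_s}(h)$;

ii) if the number $N$ of maneuvers is finite, then $m_1\cdots m_N$ contains $\langle\mu_1\rangle^k,\dots,\langle\mu_L\rangle^k$ as disjoint blocks of consecutive entries, in this order.

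*Proof.* See Appendix F.

These two lemmas lead to matching upper and lower bounds.

**Theorem 3.** Suppose that the directions are read from a fixed infinite sequence.

i) The rule is convergent in every environment if and only if the sequence contains $\langle1\rangle^k$ and $\langle-1\rangle^k$ for every $k$.

ii) The sequence $W$ makes at most $4b\log_2b+2$ maneuvers in every environment with $b\ge1$ obstacles.

*Proof.* See Appendix G.

**Theorem 4.** Consider a compass-free rule, as defined in Section III.

i) For every $b\ge3$, there are an environment with at most $b$ obstacles and an initial location for which the expected number of maneuvers is at least
$$\frac b{12}\Big(\ln\frac b3-1\Big).$$
This holds even if the rule is randomized and designed for this value of $b$.

ii) If the rule is a deterministic automaton with $z$ states, updated at the hits, then it fails to converge in some environment with $3z$ obstacles.

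*Proof.* See Appendix H.

The optimal worst-case number of maneuvers is therefore $\Theta(b)$ with a compass and $\Theta(b\log b)$ for compass-free rules. The memory bound is also tight. By Lemma 3, periodic repetition of $\langle1\rangle^b\langle-1\rangle^b$ is convergent among at most $b$ obstacles, and it uses $2b$ states. Hence deterministic compass-free convergence among at most $b$ obstacles takes exactly $\log_2b+O(1)$ bits.

**Remark 1.** Theorems 2 and 4 concern the exit condition of [1]. They do not apply to controllers that postpone the exit, such as those in [7], [8]. Theorem 4 also excludes measurements taken between hits, from which the robot could reconstruct the change in its polar angle. Our bounds count maneuvers rather than path length, and the size of the environments is unrestricted.

## VI. Implementation Procedure

The hit condition (2), the feedback (3) and the exit condition are unchanged by rotations about the target. They can therefore be evaluated in the robot's own frame. The sequence $W$ replaces the vector $s$ by two integer counters.

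**Algorithm 1** (compass-free mode selection).

1. Initialize $m=0$, $j=1$ and $c=0$.
2. Apply $u=-\gamma x$ until (2) holds.
3. Set $k=2^{v+1}-1$, where $2^v$ is the largest power of two dividing $j$.
4. Select $m=1$ if $c<k$, and $m=-1$ otherwise.
5. Increase $c$ by one. If $c=2k$, increase $j$ by one and set $c=0$.
6. Apply (3) until $x^\top n(x)=0$. Set $m=0$ and go to step 2.

By Lemma 2, this implementation retains the safety and the continuous velocity of the original controller.

## VII. Conclusions

For the planar controller of [1], the half-plane rule is the only convergent memoryless rule based on the position and the normal, up to the margins in (7). Its reference direction can be replaced by counters. For compass-free rules, the worst-case number of maneuvers then grows from $\Theta(b)$ to $\Theta(b\log b)$, and randomization does not change this order. The best constant in the latter bound remains open, as does the classification of rules for choosing an avoidance plane in three dimensions.

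## Appendix

### A. Proof of Lemma 1

Two of the sets can be strictly separated by a line that misses the origin. On every ray that meets both, the set on the origin's side of this line is the nearer one. Their order is therefore the same on all such rays, and there is no cycle of length two.

Take a shortest cycle. Let $V$ be a member whose interval has the smallest right endpoint $\beta$, and let $V'\succ V\succ V''$ be its neighbours. The intervals of $V'$ and $V''$ meet that of $V$ and do not end before $\beta$, so both contain $\beta$. Comparing the three sets on the ray $\beta$ gives $V'\succ V''$. Deleting $V$ then leaves a shorter cycle, a contradiction. ∎

### B. Proof of Lemma 2

Write $d=d(x,\mathcal O_i)$ and $w=x^\top n(x)$. In the mode $m=0$, condition (2) is met before the robot can reach $\mathcal C_i$, so $d(h,\mathcal O_i)>r_a$. Applying (1) at $h$ to a point of $[0,h]\cap\mathcal C_i$ gives $w>0$ at the hit. Until the exit,
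$$\dot d=-\gamma\eta w\le0,\qquad m\dot\theta=-\gamma(1-\eta)\frac{w}{\|x\|}\le0 .\tag{8}$$
Since $\eta=0$ for $d\le r_a+\epsilon$, it follows that
$$r_a<\min\{d(h,\mathcal O_i),\,r_a+\epsilon\}\le d\le\delta .$$
In particular, the robot stays in $\mathcal E_i$, and $\theta$ varies by less than $\pi$.

Suppose that the maneuver never ends. By (8), $d<\delta$ after the initial instant, so $1-\eta$ is eventually bounded away from zero. Since $\theta$ is bounded, $w$ is integrable. It is also Lipschitz in time, and hence $w\to0$.

Let $g$ be the exit point or, for an endless maneuver, any limit point of $x(t)$. In both cases $g^\top n(g)=0$. By (1), $n(g)^\top y<0$ for all $y\in\mathcal C_i$. The ray through $g$ therefore misses $\mathcal C_i$, and $n(g)^\top h<0$. Thus $m\theta$ drops by an amount in $(0,\pi)$ from $h$ to $g$. This determines which of the two unit vectors orthogonal to $g$ is $n(g)$, and gives $\|g\|\nu_m(n(g))=-g$.

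The velocity (3) at $g$ is consequently $-\gamma g$. For an endless maneuver this would imply $\frac{d}{dt}\ln\|x\|\to-\gamma$, contradicting $0\notin\mathcal E_i$. This proves ii), iii), safety, and continuity of the velocity at exits. A hit after the initial time occurs at $d=\delta$, where $\eta=1$, so the velocity is continuous there too.

Finally, consecutive maneuvers take place in different sets $\mathcal E_i$, and the speed is bounded. Infinitely many maneuvers thus bring the robot to $\bigcup_i\mathcal E_i$ at arbitrarily large times, which excludes convergence. After a last maneuver, $\dot x=-\gamma x$ forever. ∎

### C. Proof of Theorem 1

Choose coordinates with $s=(0,1)$. By (4), the polar angle can be chosen so that $m\theta\in[0,\pi]$ at the first hit. By Lemma 2, a maneuver that starts with $m\theta\in[0,\pi]$ ends with $\theta\in(-\pi,\pi)$. The direction selected at the next hit then again satisfies $m\theta\in[0,\pi]$.

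Hence $\theta(t)\in[-\pi,\pi]$ at all times. At most two copies of each $\mathcal E_i$ have an interval that meets $[-\pi,\pi]$, and no copy is repeated in (6). ∎

### D. Proof of Theorem 2

Since $M$ has no regularity, we need closed trajectories that pass exactly through prescribed hit points. The following lemma provides their pieces.

**Lemma 5.** Let $\|n\|=1$, $n^\top h>\delta$ and $g\ne0$. Put
$$p=h-\delta n,\qquad p'=\Big(1-\frac{\delta}{n^\top h}\Big)h,\qquad a=\frac{\nu_1(g)}{\|g\|},$$
and let $\mathcal H=\operatorname{conv}\{p,p',g,g+\rho a\}$. Suppose that
$$a^\top p>\rho,\quad a^\top p'>\rho,\quad n^\top g\le n^\top p-\rho,\quad d(0,\mathcal H)>\rho .\tag{9}$$
Then there is an obstacle contained in $\mathcal H$ with two properties. A robot arriving along the ray through $h$ hits it at $h$, with normal $n$. The counter-clockwise maneuver from $h$ has exit point $g$.

*Proof.* For $t\in[0,\rho]$, let $\mathcal O_t=\operatorname{conv}\{p,p',g+ta\}$. We have $n^\top y\le n^\top p$ on $\mathcal O_t$, so $\Pi(h,\mathcal O_t)=p$. By (1), the points of the ray beyond $h$ are at distance greater than $\delta$ from $\mathcal O_t$. Since $p'\in[0,h]$, the first property holds for every $t$.

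The inequality $a^\top h>0$ means that $g$ lies counter-clockwise from $h$ by less than $\pi$. For $t=0$, the obstacle meets every ray between those through $h$ and $g$, so the exit angle exceeds the angle of $g$. For $t=\rho$, we have $a^\top x\ge\rho-\delta>0$ throughout the maneuver, so the exit angle is smaller than that of $g$.

We claim that the exit angle is continuous in $t$. Let $n_t$ be the normal for $\mathcal O_t$. Define $F_t(x)$ by (3), with $m=-1$, where $x^\top n_t(x)>0$, and as $-\gamma x$ elsewhere. By convexity, $x^\top n_t(x)\le0$ on the radial segment that follows the exit. The maneuver followed by this segment therefore solves $\dot x=F_t(x)$.

Fix $t_0$, and follow this solution up to a time $T$ at which $x^\top n_{t_0}(x)<0$. Such a time exists because $d(0,\mathcal O_{t_0})>\delta$. At each point of this arc where $x^\top n_{t_0}(x)=0$, Lemma 2 and the continuity of the normal give $\|x\|\nu_{-1}(n_{t_0}(x))=-x$. The same identity holds at nearby pairs $(t,x)$ with $x^\top n_t(x)=0$, since the only other possible value is $+x$.

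The two expressions for $F_t$ thus agree on their interface near the arc. There, $F_t(x)$ is jointly continuous and locally Lipschitz in $x$, so the solution on $[0,T]$ depends continuously on $t$. For $t$ near $t_0$, the maneuver has ended by time $T$, and its exit angle equals $\theta(T)$. This proves the claim.

For some $t$, the exit point $g'$ therefore lies on the ray through $g$. By Lemma 2, $n_t(g')=-a$, so $\Pi(g',\mathcal O_t)$ minimizes $a^\top y$ over $\mathcal O_t$. By (9), the only minimizer is $g+ta$. Thus $g'-g$ is parallel to both $a$ and $g$, and $g'=g$. ∎

*Step 1: the rule far from the target.* Let $U$ be a countable dense set of unit vectors, no two of which are opposite. A diagonal argument gives a sequence of radii $R\to\infty$ along which, for each $u\in U$, the value $M(Ru,u)$ is eventually constant. Call this value the *label* of $u$. Below, $R$ is a sufficiently large member of the sequence.

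Suppose that the origin lies in the convex hull of the vectors labelled $-1$. By Carathéodory's theorem and the absence of opposite pairs, it lies in the interior of a triangle with such vertices $u_0,u_1,u_2$. List them counter-clockwise, with indices modulo 3. Choose $\tau\in(1,2)$ with $\tau u_j^\top u_{j+1}<1$ for all $j$, and set
$$(h_j,n_j,g_j)=(Ru_j,\ u_j,\ \tau Ru_{j+1}).$$

The corresponding sets $\mathcal H_j/R$ converge to the segments $[u_j,\tau u_{j+1}]$. These segments lie in three consecutive sectors and meet the bounding rays only at their distinct endpoints. They are therefore pairwise disjoint. The $j$-th segment also misses the origin and the ray through $u_{j+2}$.

For large $R$, condition (9) holds, and the three obstacles given by Lemma 5 satisfy Assumption 1. Moreover, $[g_j,h_{j+1}]$ stays farther than $\rho$ from the third obstacle. A robot started at $h_0$ then visits
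$$h_0,\ g_0,\ h_1,\ g_1,\ h_2,\ g_2,\ h_0,\ \dots\tag{10}$$
forever, a contradiction. The mirror image of this argument applies to the label $1$.

Each of the two label classes thus lies in a closed half-circle. These half-circles cover a dense set, so they are opposite. Hence there is a unit vector $s$ such that every $u\in U$ with $s^\top u\ne0$ has label $\operatorname{sign}(s^\top u)$.

*Step 2: a single deviation closes a loop.* Choose coordinates with $s=(0,1)$, and suppose that (7) fails. After a reflection, we may assume that
$$s^\top h>3\rho,\qquad n^\top h>3\rho,\qquad M(h,n)=-1 .$$
Define $p,p'$ as in Lemma 5. Since $\delta<\rho$, both points have inner product greater than $2\rho$ with each of $s$ and $n$.

Write $h=\|h\|u_0$, where $u_0=e(\theta_0)$ and $\theta_0\in(0,\pi)$. Write $n=e(\omega)$ with $|\omega-\theta_0|<\pi/2$, and put $\omega^*=\max\{\omega,\pi/2\}$. Then $e(\omega^*)\in\{n,s\}$ and $\omega^*<\theta_0+\pi/2$. Choose $u_1=e(\theta_1)$ and $u_2=e(\theta_2)$ in $U$ with
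$$\pi\le\omega^*+\pi/2<\theta_1<\theta_0+\pi<\theta_2<2\pi .$$
Take $\theta_1$ so close to $\omega^*+\pi/2$ that $a=e(\theta_1-\pi/2)$ satisfies $a^\top p>2\rho$ and $a^\top p'>2\rho$. Both $u_1$ and $u_2$ have label $-1$. Also $n^\top u_1<0$, since $\theta_1-\omega\in(\pi/2,3\pi/2)$.

Choose $\tau\in(1,2)$ with $\tau u_1^\top u_2<1$. For $j=0,1,2$, let $(h_j,n_j,g_j)$ be, respectively,
$$(h,\ n,\ R^2u_1),\qquad(Ru_1,\ u_1,\ \tau Ru_2),\qquad(Ru_2,\ u_2,\ Ru_0).$$
The first three inequalities in (9) hold for large $R$. It remains to check the clearances.

A point $y\in\mathcal H_0$ with $\|y\|\le3R$ is a convex combination with weight $O(1/R)$ on the two distant vertices. Hence $a^\top y>2\rho$ for large $R$. It follows that $\mathcal H_0$ is at distance greater than $2\rho$ from the half-disc
$$\{y:\ a^\top y\le0,\ \|y\|\le2R\}.$$
This half-disc contains the origin, the set $\mathcal H_1$ and the segment $[g_1,h_2]$.

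Next, $\mathcal H_0/R$ lies within $O(1/R)$ of the ray $\theta_1$, while $\mathcal H_1/R\to[u_1,\tau u_2]$ and $\mathcal H_2/R\to[u_2,u_0]$. These two segments are disjoint and miss the origin. The first misses the ray $\theta_0$, which contains $[g_2,h_0]$. The second misses the ray $\theta_1$, which contains $[g_0,h_1]$.

For large $R$, Lemma 5 therefore yields an environment with three obstacles and the closed trajectory (10). This contradiction proves (7). ∎

### E. Proof of Lemma 3

Suppose that $|S|+1$ consecutive hits lie in $S$, and that the first $|S|$ select $m$. Some obstacle $i$ is repeated. By (6), there is a $\succ$-chain from $(i,0)$ to some $(i,l)$, and $l\ne0$ by Lemma 1. Since $m\theta$ is nonincreasing and $\Theta_i$ is shorter than $\pi$, we have $ml<0$. Call $l$ the *shift* of the chain.

If this can happen for both values of $m$, there are $i,j\in S$ with a chain from $i$ to itself of shift $l_1>0$, and a chain from $j$ to itself of negative shift. Chains can be translated and concatenated. By strong connectivity, we can go from $i$ to $j$, repeat the second chain many times, and return to $i$. This gives a chain from $i$ to itself of shift $-l_2<0$.

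Now concatenate $l_2$ chains of shift $l_1$ with $l_1$ chains of shift $-l_2$. The result is a cycle, contradicting Lemma 1. ∎

### F. Proof of Lemma 4

We construct a *lock*, consisting of three stacks of $k$ sets arranged around the origin. One direction, its *key*, takes the robot one level down a stack. The other direction sends it to the top of a neighbouring stack. All landings occur on arcs of the unit circle.

Let $\Phi$ be the counter-clockwise rotation by $2\pi/3$. Put $f_j(y)=e(2\pi j/3)^\top y$, and let $\mathcal T_c$ be the open triangle $\{y:f_j(y)<c,\ j=0,1,2\}$.

*Step 1: one lock with key $-1$.* We are given a number $c$ and an entry angle $\phi\in(-\pi/3,\pi/3)$ with $\cos\phi<c$. Choose a closed interval $I_0\subset(-\pi/3,\pi/3)$ that contains $\phi$ in its interior and on which $\cos\theta<c$. Then choose angles
$$\max\{\max I_0,\pi/6\}<\alpha_1<\psi_1<\dots<\psi_k<\beta_1<\pi/3 .$$

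For $i=1,\dots,k$, proceed as follows. Choose $\chi_i\in(\beta_i,\pi/3)$ so close to $\beta_i$ that the point
$$p_i=\frac{e(\chi_i)}{\cos(\chi_i-\beta_i)}$$
satisfies $f_1(p_i)<1/2$. This point lies on the tangent to the unit circle at $e(\beta_i)$, so $c_i=f_0(p_i)$ satisfies
$$1/2<\cos\chi_i<c_i<\cos\beta_i .$$
If $i<k$, choose $\beta_i<\alpha_{i+1}<\chi_i<\beta_{i+1}<\pi/3$ with $\cos\alpha_{i+1}<c_i$.

Let $q_i$ be the point of the ray $\psi_i-2\pi/3$ with $f_0(q_i)=c_i$. Put $J_1=I_0\cup[\alpha_1,\beta_1]$ and $J_i=[\alpha_i,\beta_i]$ for $i>1$. Define
$$\mathcal K_i=\operatorname{conv}\big(e(J_i)\cup\{p_i,q_i\}\big).$$

As $\alpha_1\to\pi/3$, we have $p_i\to e(\pi/3)$, $q_i\to e(-\pi/3)$ and $c_i\to1/2$, regardless of the subsequent choices. For $\alpha_1$ close enough to $\pi/3$, the following properties hold, as one checks on the points that generate $\mathcal K_i$.

(a) $\mathcal K_i\subset\mathcal T_c$, and $f_1<1/2<f_0$ on $\mathcal K_i$.

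(b) $f_0\ge c_i$ on $\mathcal K_i$, and $f_0<c_i$ on $\mathcal K_{i+1}$ for $i<k$.

(c) $e(\theta)^\top y\le1$ for all $\theta\in J_i$ and $y\in\mathcal K_i$.

(d) The polar angles of $\mathcal K_i$ form the interval $[\psi_i-2\pi/3,\chi_i]$, and its two bounding rays meet $\mathcal K_i$ only at the *tips* $q_i$ and $p_i$.

For (c) at $p_i$, use $0<\chi_i-\beta_i\le\chi_i-\theta<\pi$. For (c) at $q_i$, use that $J_i$ stays bounded away from $-\pi/3$.

If $\theta$ is interior to $J_i$, then $\mathcal K_i$ coincides with the unit disc near $e(\theta)$. One inclusion follows from (c), and the other holds because $\mathcal K_i$ contains the convex hull of the arc. We call such points, and their images in the rotated sets, *landing points*.

The lock consists of the $3k$ sets $\Phi^j\mathcal K_i$, $j=0,1,2$. By (a) and (b), they are pairwise disjoint and lie in $\mathcal T_c\setminus\mathcal T_{c_k}$.

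*Step 2: transitions.* Follow a ray $\theta\in(-\pi/3,\pi/3)$ towards the origin. By (d), it meets $\Phi\mathcal K_i$ exactly when $\psi_i\le\theta$, and it meets $\mathcal K_i$ exactly when $\theta\le\chi_i$. It misses every $\Phi^2\mathcal K_i$. By (a) and (b), the sets $\Phi\mathcal K_i$ come before the sets $\mathcal K_i$, and each stack is met in increasing order of $i$. Together with (c), this gives the following transitions.

- The ray $\phi$ first meets the lock at the landing point $e(\phi)$ of $\mathcal K_1$.
- After the counter-clockwise tip $p_i$, with $i<k$, the ray next meets $\mathcal K_{i+1}$, at the landing point $e(\chi_i)$.
- After $p_k$, the ray meets no further set of the lock.
- After the clockwise tip $\Phi q_i$ of $\Phi\mathcal K_i$, the ray next meets $\mathcal K_1$, at the landing point $e(\psi_i)$.

The same statements hold after rotation by $\Phi$. Thus the lock is entered at the top of a stack, and it is left only after $k$ consecutive counter-clockwise choices. The exit angle is $\chi_k$ modulo $2\pi/3$.

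*Step 3: nesting.* For a lock with key $1$, carry out Step 1 with entry angle $-\phi$ and reflect in the horizontal axis. Its exit angle is $-\chi_k$ modulo $2\pi/3$.

Since $\cos\chi_k<c_k$, in either case we can build another lock with $c_k$ in place of $c$, and with the exit angle as its entry angle. The new lock lies in $\mathcal T_{c_k}$. This is a convex neighbourhood of the origin that misses all earlier locks, so the new lock comes after them on every inward ray. Starting from $(c,\phi)=(2,0)$, we obtain $L$ nested locks with keys $\mu_1,\dots,\mu_L$.

*Step 4: the closed-loop system.* Scale all the sets by $\lambda$, and start the robot at $(3\lambda,0)$. Assumption 1 holds for large $\lambda$.

By Lemma 2, an exit point $g$ from $\lambda\mathcal K$ lies within distance $\delta$ of that obstacle. Its polar angle lies beyond the angles of $\mathcal K$, on the selected side. By (d), $g/\lambda$ tends to the corresponding tip as $\lambda\to\infty$, uniformly over all maneuvers.

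The segment from a tip to the next landing point has positive distance from every set other than the two that it joins. The segment from a final tip to the origin has positive distance from every other set. There are finitely many such segments, and an obstacle is never hit twice in succession. For large $\lambda$, the robot therefore follows the transitions of Steps 2 and 3. This proves ii).

Each approach takes place along a ray $\theta$ whose angle is close to that of one of finitely many landing points. By (c), the distance from $te(\theta)$ to the approached obstacle is $t-\lambda$ for $t\ge\lambda$. The hit point is thus $(\lambda+\delta)e(\theta)$. The obstacle coincides with $\mathcal B_\lambda(0)$ in a neighbourhood of this point whose radius is proportional to $\lambda$, and all other obstacles are at distances of order $\lambda$. This proves i). ∎

### G. Proof of Theorem 3

i) If the sequence does not contain $\langle\mu\rangle^k$, then Lemma 4 with $L=1$ and $\mu_1=\mu$ gives infinitely many maneuvers. Conversely, a trajectory with infinitely many maneuvers eventually remains in one component $S$. A sequence with arbitrarily long runs in both directions contains $\langle m_S\rangle^{|S|}$ arbitrarily late, contradicting Lemma 3.

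ii) We prove the following claim by induction on $j$. If there are $|W_j|+1$ consecutive hits, the first $|W_j|$ of which select the word $W_j$, then the components that they visit have total size at least $2^j$.

The case $j=0$ is immediate. For $j\ge1$, consider the first hit of the middle block $\langle1\rangle^{2^j-1}\langle-1\rangle^{2^j-1}$ in (5), and the first hit after that block.

Suppose that these two hits belong to the same component $S$. Then so do all hits between them. These include $2^j-1$ consecutive selections of $m_S$ followed by another hit in $S$, so Lemma 3 gives $|S|\ge2^j$.

Otherwise, the components visited up to the first of the two hits are distinct from those visited from the second onwards. By the induction hypothesis, each of these two families has total size at least $2^{j-1}$. The claim follows.

Now take $j=\lfloor\log_2b\rfloor+1$, so that $b<2^j\le2b$. By the claim, there are at most $|W_j|$ hits. The recursion $|W_j|=2|W_{j-1}|+2^{j+1}-2$ gives
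$$|W_j|=(j-1)2^{j+1}+2\le4b\log_2b+2 .\qquad∎$$

### H. Proof of Theorem 4

i) Let $B=\lfloor b/3\rfloor$. For each $k=1,\dots,B$, apply Lemma 4 with $L=\lfloor B/k\rfloor$ and alternating keys. Use one value of $\lambda$ for all these environments. Each has at most $b$ obstacles, and every hit in any of them produces the same observation. The directions selected in all of them are therefore prefixes of one random sequence $\sigma$, namely the output of the rule when that observation is repeated forever.

Let $N_k$ be the number of maneuvers in the $k$-th environment, and let $T=\max_k\mathbb E N_k$. We may assume that $T$ is finite. Split the first $\lfloor2T\rfloor$ entries of $\sigma$ into maximal constant runs, and let $X_k$ be the number of these runs of length at least $k$. A run of length $\ell$ is counted for exactly $\ell$ values of $k$, so $\sum_kX_k\le2T$.

By Markov's inequality, $N_k\le2T$ with probability at least $1/2$. On this event $X_k\ge\lfloor B/k\rfloor$, because the alternating blocks required by Lemma 4 lie in different maximal runs. Taking expectations gives
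$$4T\ \ge\ \sum_{k=1}^B\Big\lfloor\frac Bk\Big\rfloor\ \ge\ \sum_{k=1}^B\Big(\frac{B+1}k-1\Big)\ \ge\ (B+1)\ln(B+1)-B\ \ge\ \frac b3\Big(\ln\frac b3-1\Big).$$

ii) Apply Lemma 4 with $k=z$ and $L=1$, once for each key and with a common $\lambda$. Under the resulting constant observation, the state of the automaton evolves by iterating a map on a set of $z$ elements. Any $z$ consecutive states then include every state that occurs later. Hence, after $z$ consecutive equal outputs, all later outputs take that same value. The output sequence cannot contain both $\langle1\rangle^z$ and $\langle-1\rangle^z$, and the robot fails to converge in one of the two environments. ∎

## References

[1] M. Sawant, S. Berkane, I. Polushin and A. Tayebi, "Hybrid feedback for autonomous navigation in environments with arbitrary convex obstacles," arXiv:2111.09380, 2021.

[2] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, vol. 11, 1990.

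[3] O. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *International Journal of Robotics Research*, vol. 38, 2019.

[4] V. J. Lumelsky and A. A. Stepanov, "Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape," *Algorithmica*, vol. 2, 1987.

[5] A. S. Matveev, H. Teimoori and A. V. Savkin, "A method for guidance and control of an autonomous vehicle in problems of border patrolling and obstacle avoidance," *Automatica*, vol. 47, 2011.

[6] S. Berkane, A. Bisoffi and D. V. Dimarogonas, "Obstacle avoidance via hybrid feedback," arXiv:2102.02883, 2021.

[7] M. Sawant, I. Polushin and A. Tayebi, "Hybrid feedback control design for non-convex obstacle avoidance," arXiv:2304.10598, 2023.

[8] M. Sawant, I. Polushin and A. Tayebi, "N-dimensional convex obstacle avoidance using hybrid feedback control (extended version)," arXiv:2403.11279, 2024.

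[9] K. Taylor and S. M. LaValle, "Intensity-based navigation with global guarantees," *Autonomous Robots*, vol. 36, 2014.

[10] A. S. Matveev, M. C. Hoy and A. V. Savkin, "Proofs of the technical results justifying a biologically inspired algorithm for reactive navigation of nonholonomic robots in maze-like environments," arXiv:1111.4767, 2011.

[11] L. J. Guibas and F. F. Yao, "On translating a set of rectangles," in *Proc. ACM Symposium on Theory of Computing*, 1980.

[12] M. Luby, A. Sinclair and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, vol. 47, 1993.

[13] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić and P. Parys, "Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2019.

[14] P. Bose et al., "Online routing in convex subdivisions," *International Journal of Computational Geometry and Applications*, vol. 12, 2002.

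[15] D. Chen, L. Devroye, V. Dujmović and P. Morin, "Memoryless routing in convex subdivisions: Random walks are optimal," arXiv:0911.2484, 2009.
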